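# A short proof of the deep equilibrium kernel update rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchida & Ong (2023) showed that when stochastic gradient descent (SGD) is applied to the features of an exponential family latent variable model, the inner products of the features follow a deterministic recursion in a high dimensional limit. We give a short, elementary proof. The data dimension $d$ may grow in any way with $d/m\to0$, where $m$ is the feature dimension. The step size is asymptotically $\lambda^{-1}\sqrt{d/m}$ for a regularisation strength $\lambda$, the first two empirical moments of the data sequence converge, and the activations need only be square integrable under centred Gaussians. The original proof bounds the extreme singular values of a Gaussian matrix. We replace this bound by the mean and variance of a chi-squared variable. We also make one boundary condition explicit: if the norm of a feature tends to zero, then either the feature is exactly zero or the activations are continuous at zero. Without this condition the statement is false.

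## 1 Introduction

A kernel can be built from features that are themselves the output of an iterative procedure. Tsuchida & Ong (2023) call such a kernel a deep equilibrium kernel (DEKer). Their main result, Theorem 4, says that one SGD step on the features becomes, in a high dimensional limit, one application of an explicit map to the kernel.

The obstacle is that a Gaussian matrix $\mathsf V\in\mathbb R^{d\times m}$ is used twice in each step. It first produces a residual $r\in\mathbb R^d$, and the feature then moves in the direction $\mathsf V^\top r$. The original proof handles this dependence by showing that $\mathsf V\mathsf V^\top/m$ is close to the identity in operator norm, which controls every possible $r$ at once.

Much less is needed. After a rotation, the residuals of two inputs depend on only two columns of $\mathsf V$. These columns have expected squared norm $2d=o(m)$ in total, and the other $m-2$ columns are independent of the residuals.

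**Contributions.**

- We replace the operator norm bound by a chi-squared computation (Lemma 3). No random matrix theory or exponential concentration inequality is used.
- We prove the law of large numbers that the theorem requires (Lemma 4). At this point the original proof moves a limit through the activations and an expectation without justification.
- We show that this exchange can fail for features of vanishing norm (Appendix C.1), and state a condition under which it holds. The condition is automatic if the activations are continuous at zero. It also holds at every step if the initial kernel has a positive diagonal and the canonical nonlinearity is locally absolutely continuous (Corollary 2).

**Related work.** The theorem is due to Tsuchida & Ong (2023), and theirs is the only earlier proof we know. Our ingredients are also known in other settings. Splitting a Gaussian matrix into an observed part and an independent remainder is the conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011). Yang (2019) and Arora et al. (2019) use it for the backward pass of wide networks, and Lemma 3 is a very simple instance of it. Conditioning on the previous layer and bounding the variance of an average is how Hanin (2021) treats wide networks, for absolutely continuous activations with polynomially bounded derivative. Weighted laws of large numbers with negligible individual weights go back at least to Jamison et al. (1965). We use none of these results as a black box.

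## 2 Background

**Data and activations.** Fix inputs $X_1,X_2$. A random mapping assigns to an input $X$ the coordinates $\gamma_1(X),\gamma_2(X),\dots$. For a sufficient statistic $T$, write
$$y_i=\big(T(\gamma_1(X_i)),\dots,T(\gamma_d(X_i))\big)^\top\in\mathbb R^d .$$
Let $A$ be the smooth, strictly convex log partition function of the exponential family, and let $R$ be the canonical nonlinearity. The activations are $\rho=R'$ and $\sigma=(A\circ R)'$, applied coordinatewise, with values assigned by convention at any kinks. Theorem 1 does not use this structure and holds for measurable $\rho$ and $\sigma$.

**SGD on features.** Let $\mathsf V^{(0)},\mathsf V^{(1)},\dots$ be independent $d\times m$ matrices with i.i.d. $\mathcal N(0,1)$ entries. They are independent of the data and of the initial features $\psi_1^{(0)},\psi_2^{(0)}\in\mathbb R^m$. Given $\lambda>0$ and deterministic step sizes $\alpha^{(t)}$, the residuals and iterates are
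$$r_i^{(t)}=y_i\odot\rho\big(\mathsf V^{(t)}\psi_i^{(t)}\big)-\sigma\big(\mathsf V^{(t)}\psi_i^{(t)}\big),\tag{1}$$
$$\psi_i^{(t+1)}=\psi_i^{(t)}-\alpha^{(t)}\Big(\lambda\sqrt{\tfrac md}\,\psi_i^{(t)}-\tfrac1d\,\mathsf V^{(t)\top}r_i^{(t)}\Big).\tag{2}$$
This is equation 35 of Tsuchida & Ong (2023). The finite dimensional kernel is the Gram matrix $\overline\Psi^{(t)}$ with entries $\overline\Psi^{(t)}_{ij}=\psi_i^{(t)\top}\psi_j^{(t)}$.

**Neural network kernels.** Let $\mathbb S_+^2$ be the cone of positive semidefinite $2\times2$ matrices. For $\Phi\in\mathbb S_+^2$ and $i,j\in\{1,2\}$, define
$$\kappa_{f,g}(\Phi_{ii},\Phi_{jj},\Phi_{ij})=\mathbb E\big[f(\chi_i)g(\chi_j)\big],\qquad(\chi_1,\chi_2)^\top\sim\mathcal N(0,\Phi),$$
and write $\kappa_f=\kappa_{f,f}$. Throughout, $Z$ is a standard Gaussian scalar.

## 3 Main result

We work from Appendix E of Tsuchida & Ong (2023), where their theorem is restated and proved. Our assumptions are their Assumptions 1, 2 (a), 3 and 4, formulated according to their use in that appendix. All limits are as $d\to\infty$, with $m=m(d)$.

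**Assumption 1.** $d/m\to0$.

**Assumption 2.** For each $t$, $\beta^{(t)}\triangleq\alpha^{(t)}\lambda\sqrt{m/d}\to1$.

**Assumption 3.** $\mathbb E\rho(aZ)^2$ and $\mathbb E\sigma(aZ)^2$ are finite for every $a\ge0$.

**Assumption 4.** There are constants $C_{ij}$ and $\mu_i$ such that, in probability,
$$\tfrac1d\,y_i^\top y_j\to C_{ij}\qquad\text{and}\qquad\tfrac1d\,\mathbf 1^\top y_i\to\mu_i .\tag{3}$$

Assumption 3 says exactly that the kernels $\kappa_\rho$ and $\kappa_\sigma$ in the conclusion are finite on $\mathbb S_+^2$. The original proof phrases it as square integrability of the residual $y\rho(aZ)-\sigma(aZ)$. That condition at two distinct values of $y$ gives ours by subtraction.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Fix $t$, and suppose $\overline\Psi^{(t)}$ converges in probability to a deterministic $\Phi\in\mathbb S_+^2$. Suppose also the boundary condition*

> **(B)** *for each $i$ with $\Phi_{ii}=0$, either $\rho$ and $\sigma$ are continuous at $0$, or $\psi_i^{(t)}=0$ for every $d$.*

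*Then $\overline\Psi^{(t+1)}\to\mathsf G(\Phi)$ in probability. The map $\mathsf G:\mathbb S_+^2\to\mathbb S_+^2$ has entries*
$$\mathsf G(\Phi)_{ij}=\frac1{\lambda^2}\Big(C_{ij}\,\kappa_\rho-\mu_i\,\kappa_{\rho,\sigma}-\mu_j\,\kappa_{\sigma,\rho}+\kappa_\sigma\Big),\tag{4}$$
*where every kernel is evaluated at $(\Phi_{ii},\Phi_{jj},\Phi_{ij})$.*

This is Theorem 4 of Tsuchida & Ong (2023), with two points to note.

First, (B) does not appear in the original statement. It excludes only asymptotically vanishing, nonzero features paired with an activation that is discontinuous at zero. Appendix C.1 shows that in this case the next kernel need not be a function of $\Phi$, so the condition cannot be dropped.

Second, $\mu_i$ multiplies $\mathbb E[\rho(\chi_i)\sigma(\chi_j)]$, as it does in the proof of their Lemma 17. Their theorem writes the two subscripts of this kernel in the opposite order.

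Under either of the following hypotheses, (B) holds at every step.

**Corollary 2.** *Suppose Assumptions 1–4 hold and $\overline\Psi^{(0)}$ converges in probability to a deterministic $\Psi^{(0)}$. Suppose either that $\rho$ and $\sigma$ are continuous at $0$, or that $R$ is locally absolutely continuous and $\Psi^{(0)}$ has a positive diagonal. Then for every $t$, $\overline\Psi^{(t)}$ converges in probability to the matrix $\Psi^{(t)}$ defined by $\Psi^{(t+1)}=\mathsf G(\Psi^{(t)})$.*

The second alternative includes $R=\mathrm{ReLU}$, for which $\rho$ is the Heaviside step function. Both results are proved in Appendix B.

## 4 Conclusion

The DEKer update rule needs control of $\mathsf V^\top$ only on vectors determined by two columns of $\mathsf V$. A chi-squared computation gives this control throughout the regime $d/m\to0$. What remains is a law of large numbers for the residuals, which holds for square integrable activations under condition (B).

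## A Table of notations

| Symbol | Name | Description |
|---|---|---|
| $y_i$ | Data | Sufficient statistics of $X_i$, in $\mathbb R^d$ |
| $r_i$ | Residual | As in equation 1, in $\mathbb R^d$ |
| $\psi_i$ | Feature | As in equation 2, in $\mathbb R^m$ |
| $\overline\Psi$ | Finite dimensional kernel | Gram matrix of $\psi_1,\psi_2$ |
| $\beta$ | Rescaled step size | As in Assumption 2 |
| $C_{ij},\mu_i$ | Limiting data moments | As in equation 3 |
| $\mathsf G$ | Update rule | As in equation 4 |

## B Analysis

Fix $t$ and drop it from the notation, writing $\psi_i^+$ for $\psi_i^{(t+1)}$. Equation 2 becomes
$$\psi_i^+=(1-\beta)\psi_i+\beta h_i,\qquad h_i\triangleq\frac{\mathsf V^\top r_i}{\lambda\sqrt{dm}}.\tag{5}$$
Since $\beta\to1$, the task is to find the limit of $h_i^\top h_j$. Lemma 3 removes the factor $\mathsf V^\top/\sqrt m$, and Lemma 4 evaluates the average $r_i^\top r_j/d$ that is left.

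**Lemma 3.** *Let $m\ge2$ and let $\psi_1,\psi_2\in\mathbb R^m$ be deterministic. If the unit vector $e\in\mathbb R^d$ is a measurable function of $(\mathsf V\psi_1,\mathsf V\psi_2)$, then*
$$\mathbb E\,\Big|\tfrac1m\|\mathsf V^\top e\|^2-1\Big|\le\frac{2d+2+\sqrt{2m}}{m}.$$

*Proof.* Choose an orthogonal matrix $\mathsf O$ whose first two columns span a plane containing $\psi_1$ and $\psi_2$. Write $\mathsf{VO}=(\mathsf U\ \ \mathsf W)$, where $\mathsf U$ has two columns. This matrix again has i.i.d. standard Gaussian entries, and $e$ is a function of $\mathsf U$ alone. We have
$$\|\mathsf V^\top e\|^2=\|\mathsf U^\top e\|^2+\|\mathsf W^\top e\|^2 .$$
The first term is at most $\|\mathsf U\|_F^2$, which has mean $2d$. Given $\mathsf U$, the second term is chi-squared with mean $m-2$ and variance $2(m-2)$. Hence $\mathbb E\big|\|\mathsf V^\top e\|^2-m\big|\le2d+2+\sqrt{2m}$. □

The next lemma is a variance computation followed by an approximation. We use the fact that, for a Gaussian measure on $\mathbb R$, bounded continuous functions are dense in $L^2$ (Rudin, 1987, Theorem 3.14).

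**Lemma 4.** *For each $d$, let $w,w'\in\mathbb R^d$ be deterministic, with*
$$\|w\|^2+\|w'\|^2=O(d),\qquad\|w\|_\infty^2=o(d),\qquad w^\top w'/d\to C.$$
*Let $(\xi_p,\xi_p')$, $p\le d$, be i.i.d. $\mathcal N(0,\Sigma_d)$, where $\Sigma_d\to\Sigma$. Suppose Assumption 3 holds. For each $k$ with $\Sigma_{kk}=0$, suppose that $\rho,\sigma$ are continuous at $0$ or that $(\Sigma_d)_{kk}=0$ for every $d$. Then for $f,g\in\{\rho,\sigma\}$,*
$$S_d(f,g)\triangleq\frac1d\sum_{p=1}^dw_pw_p'\,f(\xi_p)g(\xi_p')\longrightarrow C\,\kappa_{f,g}(\Sigma_{11},\Sigma_{22},\Sigma_{12})\quad\text{in }L^1 .$$

*Proof.* Let $\Delta(f,g)=\limsup_d\mathbb E|S_d(f,g)-C\kappa_{f,g}|$, with $\kappa_{f,g}$ evaluated at $\Sigma$.

If $\tilde f,\tilde g$ are bounded and continuous, then $\Delta(\tilde f,\tilde g)=0$. Indeed, the mean of $S_d(\tilde f,\tilde g)$ tends to $C\kappa_{\tilde f,\tilde g}$ because $\mathcal N(0,\Sigma_d)$ converges weakly to $\mathcal N(0,\Sigma)$. Its variance is $O(\|w\|_\infty^2\|w'\|^2/d^2)=o(1)$.

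To approximate, put $s_d=\sqrt{(\Sigma_d)_{11}}$ and $s=\sqrt{\Sigma_{11}}$, and define the seminorm
$$N(f)=\|f(sZ)\|_{L^2}+\limsup_d\|f(s_dZ)\|_{L^2}.$$
Define $N'$ in the same way from the second diagonal entries. For every $\varepsilon>0$ there is a bounded continuous $\tilde f$ with $N(f-\tilde f)\le\varepsilon$:

- Suppose $s>0$. For $a\in[s/2,2s]$, the density of $aZ$ is at most four times that of $2sZ$. Thus $N(f-\tilde f)\le4\|(f-\tilde f)(2sZ)\|_{L^2}$, which can be made arbitrarily small.
- Suppose $s=0$, and take $\tilde f\equiv f(0)$. There is nothing to prove if every $s_d$ is $0$, so let $f$ be continuous at $0$. The contribution of $|s_dZ|\le\delta$ to $\mathbb E(f(s_dZ)-f(0))^2$ is small for small $\delta$, uniformly in $d$. On $|x|>\delta$, the density of $aZ$ decreases to $0$ as $a$ decreases from $\delta$ to $0$. The remaining contribution therefore tends to $0$ by Assumption 3 and dominated convergence.

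Choose $\tilde g$ likewise. In particular, $N(f)$ and $N'(g)$ are finite. With $B=\sup_d\|w\|\|w'\|/d$, the Cauchy–Schwarz inequality gives $\Delta(f_0,g_0)\le B\,N(f_0)N'(g_0)$ for any $f_0,g_0$ with finite seminorms. Since $S_d$ and $\kappa$ are bilinear,
$$\Delta(f,g)\le\Delta(\tilde f,\tilde g)+\Delta(f-\tilde f,g)+\Delta(\tilde f,g-\tilde g)\le B\varepsilon\big(N'(g)+N(f)+\varepsilon\big).$$
Now let $\varepsilon\to0$. □

We can now prove the main result.

*Proof of Theorem 1.* Assumption 4 implies that, in probability,
$$\|y_i\|_\infty^2/d\to0.\tag{6}$$
To see this, cut $\{1,\dots,d\}$ into $n$ consecutive blocks at the points $\lfloor kd/n\rfloor$. By equation 3, the sum of $y_{ip}^2/d$ over each block tends to $C_{ii}/n$. The largest block sum bounds the left side of equation 6, and $n$ is arbitrary.

**Deterministic features and data.** Suppose first that the $\psi_i$ and $y_i$ are deterministic and satisfy $\overline\Psi\to\Phi$, (B), and equations 3 and 6. The rows of $(\mathsf V\psi_1,\mathsf V\psi_2)$ are then i.i.d. $\mathcal N(0,\overline\Psi)$.

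By equation 1, $r_i^\top r_j/d$ expands into four averages. Their weights $(w,w')$ are $(y_i,y_j)$, $(y_i,\mathbf 1)$, $(\mathbf 1,y_j)$ and $(\mathbf 1,\mathbf 1)$. Applying Lemma 4 to each gives
$$\tfrac1d\,r_i^\top r_j\to\lambda^2\,\mathsf G(\Phi)_{ij}\quad\text{in probability}.\tag{7}$$

Let $r$ be any of $r_1$, $r_2$ and $r_1+r_2$. Write $r=\|r\|e$, taking $e$ to be a fixed unit vector when $r=0$. By equation 7, Lemma 3 and Assumption 1,
$$\frac{\|\mathsf V^\top r\|^2}{dm}-\frac{\|r\|^2}d=\frac{\|r\|^2}d\Big(\frac{\|\mathsf V^\top e\|^2}m-1\Big)\to0\quad\text{in probability}.$$
Polarisation now gives $h_i^\top h_j\to\mathsf G(\Phi)_{ij}$ in probability.

By equation 5, $\psi_i^+-h_i=(1-\beta)(\psi_i-h_i)$. This tends to $0$ in norm, in probability, because $\beta\to1$ and $\|\psi_i\|,\|h_i\|$ are bounded in probability. Hence $\psi_i^{+\top}\psi_j^+\to\mathsf G(\Phi)_{ij}$.

**Random features and data.** The tuple $(\psi_1,\psi_2,y_1,y_2)$ is independent of $\mathsf V$. Let $F_d$ be the set of its values for which $\overline\Psi$ and the quantities in equations 3 and 6 are within $\varepsilon_d$ of their limits. Include the constraint $\psi_i=0$ when (B) holds in that form. If $\varepsilon_d\to0$ slowly enough, the tuple lies in $F_d$ with probability tending to $1$.

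The deterministic case applies to every sequence of values chosen from the sets $F_d$. So the conditional probability of an error larger than any fixed tolerance tends to $0$ uniformly over $F_d$. Integrating over the tuple proves the convergence.

Finally, every $\Phi\in\mathbb S_+^2$ is the exact Gram matrix of two vectors, and these satisfy (B). Thus $\mathsf G(\Phi)$ is a limit of Gram matrices and belongs to $\mathbb S_+^2$. □

*Proof of Corollary 2.* We apply Theorem 1 inductively, so it suffices to check (B) at each step. This is immediate if $\rho$ and $\sigma$ are continuous at $0$, which includes the case of constant $R$.

Otherwise $R$ is nonconstant and locally absolutely continuous, and we show that $\Phi_{ii}>0$ implies $\mathsf G(\Phi)_{ii}>0$. Equation 4 gives
$$\lambda^2\mathsf G(\Phi)_{ii}=(C_{ii}-\mu_i^2)\,\mathbb E\rho(\chi_i)^2+\mathbb E\big(\mu_i\rho(\chi_i)-\sigma(\chi_i)\big)^2,$$
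and $C_{ii}\ge\mu_i^2$ by the Cauchy–Schwarz inequality. If this expression vanished, then $\mu_i\rho=\sigma$ almost everywhere, so the locally absolutely continuous function $\mu_iR-A\circ R$ would be constant. The strictly concave function $\eta\mapsto\mu_i\eta-A(\eta)$ takes each value at most twice. The continuous function $R$ would therefore be constant, a contradiction. □

## C Examples

Both examples use $A(\eta)=\eta^2/2$ and $R=\mathrm{ReLU}$, a model treated in Appendix G.2.4 of Tsuchida & Ong (2023). Here $\sigma=\mathrm{ReLU}$, and $\rho=\mathrm u$ is the Heaviside step function with $\mathrm u(0)=1/2$. Take $d/m\to0$ and $\beta=1$. By Lemma 3, $\lambda^2\|\psi_1^+\|^2-\|r_1\|^2/d\to0$ in probability whenever $\|r_1\|^2/d$ is bounded in probability.

### C.1 Why is the boundary condition needed?

Let $y_1=y_2=\mathbf 1$, so that Assumptions 1–4 hold, and compare two initialisations.

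- If $\psi_1=\psi_2=0$, every coordinate of $r_1$ equals $1/2$. Hence $\lambda^2\|\psi_1^+\|^2\to1/4$.
- If $\psi_1=\psi_2=(1/d,0,\dots,0)^\top$, then $r_{1p}=\mathrm u(V_{p1})(1-V_{p1}/d)$. Hence $\lambda^2\|\psi_1^+\|^2\to\mathbb P(Z>0)=1/2$.

Both initialisations have limiting kernel $\Phi=0$, yet their next kernels differ. No update rule can describe both.

### C.2 May the data coordinates depend on $d$?

The proof uses the fact that the coordinates form a single sequence only to derive equation 6. Theorem 1 therefore also holds for data that depend on $d$ in any way, provided equations 3 and 6 hold.

For such data, equation 6 cannot be omitted. Take $y_1=y_2=(\sqrt d,0,\dots,0)^\top$ and $\psi_1=\psi_2$ of unit norm. Equation 3 holds with $C_{ij}=1$ and $\mu_i=0$. However, $\|r_1\|^2/d$ converges in distribution to $\mathrm u(Z)+1/2$, so the limiting kernel is random.
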